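\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\last}{{\xi}{\downarrow}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\begin{center}
{\Large A Short Proof for Maximal Cost-Bounded Reachability}\\
{\Large on Continuous-Time Markov Decision Processes}\\
{~}\\
{Claude. Autonomous unpublished manuscript}
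\end{center}

\begin{abstract}
In this paper, we give a short proof of Fu's results on the maximal probability of reaching a target within a vector of cost bounds, in a finite continuous-time Markov decision process with non-negative unit-costs. Firstly, this probability is the least fixed-point of an integral operator, and is Lipschitz continuous on non-negative bounds. Secondly, a measurable deterministic cost-positional scheduler attains it. Thirdly, for rational rates and integer unit-costs and bounds, it can be approximated within Fu's time bound. The results hold for early schedulers and, on locally-uniform models, for late schedulers. The first two are obtained together from one value iteration whose discount factor increases to one. An optimal scheduler simply follows a decision rule that is greedy infinitely often, so that cycles of zero cost need no graph analysis. The late case is reduced to the early case.
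\end{abstract}

\section{Introduction}

In a continuous-time Markov decision process (CTMDP), a scheduler picks an action at each state, and the action determines an exponential delay and a distribution over successors. An \emph{early} scheduler commits itself on entering the state, while a \emph{late} scheduler may wait until the delay is over~\cite{WJ,NSK}. Suppose that $k$ resources are consumed during each delay at constant non-negative rates. We ask how likely the process can be made to reach a target set before any resource runs out.

When the only resource is time, Neuh\"au\ss{}er and Zhang~\cite{NZ} gave a fixed-point characterization, and Rabe and Schewe~\cite{RS} constructed optimal schedulers with finitely many switching points. The model of~\cite{RS} admits locations that consume no time, but excludes cycles of them. The general problem was solved by Fu~\cite{Fu}, who also repaired a gap in the continuity argument behind~\cite{NZ}. He obtained a least-fixed-point characterization with a Lipschitz bound, an optimal deterministic cost-positional scheduler, and an approximation algorithm. Later, Hatefi \emph{et al.}~\cite{HWB} gave a fixed-point characterization of cost-bounded properties of Markov automata and games under early schedulers, and transformed cost bounds into time bounds. We know of no proof of Fu's full statement other than his own.

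The fixed-point property by itself is a familiar feature of positive dynamic programming (cf.~\cite{Bl67}, and~\cite{TMKA} for reachability on general state spaces). The existence of an optimal scheduler is not. For instance, if at position $n\ge 1$ one may either move to $n+1$, or stop and win with probability $1-\frac1n$, then the value $1$ is not attained. In a CTMDP, the obstacle is that a scheduler may preserve the value forever along a cycle of zero cost. Fu breaks ties by distances in a digraph that depends on the remaining budget. He justifies this with a second fixed-point characterization, and then proves optimality by propagating errors along paths of the digraph.

\textbf{Our Contribution.} We reprove the three results of~\cite{Fu} under the same assumptions: the model is finite, it is locally-uniform when schedulers are late, and the algorithm takes rational rates and integer unit-costs and bounds. The main device is the iteration
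\[
v_0=0,\qquad v_{n+1}=\tfrac{n+1}{n+2}\cdot\T v_n ,
\]
where $\T$ is the integral operator. At each budget, one of the finitely many maps from states to actions is greedy for infinitely many $v_n$, and our scheduler follows that map. Since the factor is below one, a positive maximum over the states of $v_n$ minus the scheduler's success probability cannot occur at an action of zero cost. This observation yields optimality (Proposition~\ref{prop:opt}), and thereby also identifies the maximal probability with the least fixed-point.

The digraph and the error propagation thus disappear, as do the calculus of shifted schedulers and the gluing of nearly optimal schedulers in~\cite{Fu}. The algorithm is analysed without a differential characterization. Late schedulers are handled by one reduction, in place of a second version of every proof. We use no result of~\cite{Fu}. Apart from elementary measure theory, we quote only a running-time bound for linear programming.

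Several ingredients are borrowed. Choosing a rule that recurs as the discount factor tends to one goes back to Blackwell~\cite{Bl62} for finite models; see~\cite{FKZ} for average costs on general state spaces. Value iteration with a varying discount factor was studied by Hordijk and Tijms~\cite{HT} for average rewards. The Lipschitz estimate in Lemma~\ref{lem:iter} is Fu's, and so are, up to details, the numerical scheme and the induction over its grid. Our reduction is the reverse of an encoding in~\cite{RS}, where instantaneous locations express early decisions by late ones.

\textbf{Structure of The Paper.} Sections 2 and 3 contain the definitions. Section 4 states the main theorem and sets up the iteration. Section 5 completes the proof, first for early and then for late schedulers. Section 6 treats the algorithm, and Section 7 concludes.

\section{Continuous-Time Markov Decision Processes}

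Vectors and functions are compared pointwise. We write $f_\lambda(t):=\lambda e^{-\lambda t}$ for the exponential density on $t\ge0$. Finite sets carry the discrete $\sigma$-algebra, real spaces the Borel $\sigma$-algebra, and products the product $\sigma$-algebra.

\subsection{The Model}

\begin{definition}
A \emph{CTMDP} $\M=(L,Act,\bR,\bw)$ consists of finite sets $L$ of states and $Act$ of actions, rates $\bR:L\times Act\times L\to\mathbb{R}_{\ge0}$, and unit-costs $\bw:L\times Act\to\mathbb{R}^k_{\ge0}$. Put $\bE(s,a):=\sum_{s'}\bR(s,a,s')$. The set $\En(s):=\{a\mid\bE(s,a)>0\}$ of \emph{enabled} actions must be non-empty for every $s$.

We call $\M$ \emph{locally-uniform} if $\bE(s,a)$ and $\bw(s,a)$ do not depend on $a\in\En(s)$, and then write them as $\bE(s)$ and $\bw(s)$.
\end{definition}

For $a\in\En(s)$, let $\bP(s,a,s'):=\bR(s,a,s')/\bE(s,a)$. Such a pair $(s,a)$ is \emph{free} if $\bw(s,a)=\vec0$, and \emph{costly} otherwise. Over all enabled pairs, $\bE_{\max}$ is the largest $\bE(s,a)$, $\bw_{\max}$ is the largest coordinate $\bw_i(s,a)$, and $\bw_{\min}$ is the smallest positive coordinate (or $1$ if there is none). We set
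\[
K:=\bE_{\max}/\bw_{\min}.
\]

\subsection{Paths and Histories}

A \emph{path} is a sequence $\pi=s_0\xrightarrow{a_0,t_0}s_1\xrightarrow{a_1,t_1}\cdots$ with $s_i\in L$, $a_i\in Act$ and $t_i\ge0$. Its prefix $\xi=\pi[0..n]$ ending in $s_n$ is a \emph{history} of length $n$, with last state $\last:=s_n$ and cost $\bC(\xi):=\sum_{i<n}t_i\,\bw(s_i,a_i)$.

\section{Schedulers and Their Probability Spaces}

\begin{definition}
An \emph{early scheduler} assigns to each history $\xi$ a distribution $D(\xi,\cdot)$ on $\En(\last)$. On a locally-uniform CTMDP, a \emph{late scheduler} assigns such a distribution $D(\xi,t,\cdot)$ to each history $\xi$ and each $t\ge0$. For each length of $\xi$, we require $D$ to be measurable in $\xi$ (resp.\ in $(\xi,t)$).

A scheduler is \emph{deterministic cost-positional} if its distributions are Dirac and depend only on $\last$ and $\bC(\xi)$ (resp.\ on $\last$ and $\bC(\xi)+t\,\bw(\last)$).
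\end{definition}

Given a history $\xi$ with $\last=s$, the next triple $(a,t,s')$ has the law
\begin{align}
&D(\xi,a)\cdot f_{\bE(s,a)}(t)\cdot\bP(s,a,s')\dt &&\text{if $D$ is early,}\label{eq:early}\\
&f_{\bE(s)}(t)\cdot D(\xi,t,a)\cdot\bP(s,a,s')\dt &&\text{if $D$ is late.}\label{eq:late}
\end{align}
We denote by $\Pr_{D,s}$ the unique probability measure on paths that start in $s$ and have these conditional laws (Ionescu-Tulcea theorem).

\section{Maximal Cost-Bounded Reachability\\ Probability}

From now on, $\M$ and a target set $G\subseteq L$ are fixed.

\begin{definition}
For $\bc\in\mathbb{R}^k$, let $\prob^D(s,\bc)$ be the probability under $\Pr_{D,s}$ that the path visits $G$ and that its cost up to the first visit is at most $\bc$. Let $\prob^{\mathrm e}(s,\bc)$ and $\prob^{\mathrm l}(s,\bc)$ be the suprema of $\prob^D(s,\bc)$ over early and over late schedulers.
\end{definition}

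Let $\mathcal H$ be the set of measurable functions $h:L\times\mathbb{R}^k\to[0,1]$, and let $g\in\mathcal H$ be the indicator of $G\times\mathbb{R}^k_{\ge0}$. For $a\in\En(s)$, write $\bP_ah(s,\bc):=\sum_{s'}\bP(s,a,s')\,h(s',\bc)$. For $s\notin G$, define
\begin{align*}
\T_ah(s,\bc)&:=\int_0^\infty f_{\bE(s,a)}(t)\cdot\bP_ah\bigl(s,\bc-t\,\bw(s,a)\bigr)\dt\qquad(a\in\En(s)),\\
\T^{\mathrm e}h(s,\bc)&:=\max_{a\in\En(s)}\T_ah(s,\bc),\\
\T^{\mathrm l}h(s,\bc)&:=\int_0^\infty f_{\bE(s)}(t)\cdot\max_{a\in\En(s)}\bP_ah\bigl(s,\bc-t\,\bw(s)\bigr)\dt ,
\end{align*}
where the last line assumes local uniformity. For $s\in G$ and any action $a$, all three values are defined to be $g(s,\bc)$. These expressions are monotone in $h$, and measurable in $\bc$ by Tonelli's theorem.

The main theorem comprises Theorems 3--6 of~\cite{Fu}.

\begin{theorem}\label{thm:main}
Let $\mathrm o\in\{\mathrm e,\mathrm l\}$, where $\M$ is locally-uniform if $\mathrm o=\mathrm l$.
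\begin{enumerate}
\item[(a)] The function $\prob^{\mathrm o}$ is the least fixed-point of $\T^{\mathrm o}:\mathcal H\to\mathcal H$, and
\[
|\prob^{\mathrm o}(s,\bc)-\prob^{\mathrm o}(s,\bc')|\le K\,\|\bc-\bc'\|_\infty\qquad(s\in L,\ \bc,\bc'\ge\vec0).
\]
\item[(b)] For each $\bc\in\mathbb{R}^k$, some measurable deterministic cost-positional scheduler $D$ of type $\mathrm o$ satisfies $\prob^D(s,\bc)=\prob^{\mathrm o}(s,\bc)$ for all $s\in L$.
\end{enumerate}
\end{theorem}

Until Section~\ref{sec:late}, schedulers are early and $\T:=\T^{\mathrm e}$. Define
\[
v_0:=0,\qquad v_{n+1}:=\beta_n\cdot\T v_n,\qquad\text{where }\beta_n:=\frac{n+1}{n+2}.
\]

\begin{lemma}\label{lem:iter}
The sequence $v_n$ increases to the least fixed-point $v$ of $\T$. Each $v(s,\cdot)$ vanishes outside $\mathbb{R}^k_{\ge0}$, and is $K$-Lipschitz on $\mathbb{R}^k_{\ge0}$ for $\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
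As $\T$ is monotone and $\beta_n$ increases, induction gives $v_n\le v_{n+1}$, and also $v_n\le h$ for every fixed-point $h$. The limit $v$ satisfies $v=\T v$, by monotone convergence and because the maximum in $\T$ is over a finite set.

The two remaining properties hold for $v_0$. They survive finite maxima, multiplication by $\beta_n$ and pointwise limits. So it suffices to check them for $\T_ah(s,\cdot)$ when $h$ has them. Vanishing is clear because costs are non-negative, and the Lipschitz bound is clear if $s\in G$ or $(s,a)$ is free.

Otherwise, let $\lambda:=\bE(s,a)$ and $\bw:=\bw(s,a)$. Take $\bc,\bc'\ge\vec0$ at distance $\delta$, and let $\tau$ be the largest $t$ such that $\bc-t\bw\ge\vec0$ and $\bc'-t\bw\ge\vec0$. The values $\bP_ah(s,\bc-t\bw)$ and $\bP_ah(s,\bc'-t\bw)$ always differ by at most $1$, and by at most $K\delta$ for $t\le\tau$. At $t=\tau$, some coordinate $i$ with $\bw_i\ge\bw_{\min}$ is at most $\delta$ in both vectors, so both values vanish for $t>\tau+\delta/\bw_{\min}$. Hence
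\[
|\T_ah(s,\bc)-\T_ah(s,\bc')|\le(1-e^{-\lambda\tau})\,K\delta+\lambda e^{-\lambda\tau}\,\frac{\delta}{\bw_{\min}}\le K\delta.\qedhere
\]
\end{proof}

Next we relate the operators to schedulers. A \emph{selector} is a measurable map $\sigma:L\times\mathbb{R}^k\to Act$ with $\sigma(s,\bc)\in\En(s)$. Put $\T_\sigma h(s,\bc):=\T_{\sigma(s,\bc)}h(s,\bc)$. Let $D^\sigma_\bc$ be the scheduler that plays $\sigma(\last,\bc-\bC(\xi))$ after the history $\xi$. It is measurable and deterministic cost-positional.

\begin{lemma}\label{lem:sched}
Every early scheduler $D$ satisfies $\prob^D\le v$. For every selector $\sigma$, the function $u(s,\bc):=\prob^{D^\sigma_\bc}(s,\bc)$ belongs to $\mathcal H$ and satisfies $u=\T_\sigma u$.
\end{lemma}
\begin{proof}
Fix $(s,\bc)$ and write $\Ex$ for expectation under $\Pr_{D,s}$. Let $X_n:=(s_m,\bc-\bC(\pi[0..m]))$, where $m$ is the minimum of $n$ and the index of the first visit to $G$ (infinite if there is none). Then $X_0=(s,\bc)$, and $\Ex[g(X_n)]$ increases to $\prob^D(s,\bc)$. If $h\in\mathcal H$ agrees with $g$ on $G\times\mathbb{R}^k$, then
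\begin{equation}\label{eq:step}
\Ex[h(X_{n+1})]=\Ex\Bigl[\sum_{a\in\En(s_n)}D(\pi[0..n],a)\cdot\T_ah(X_n)\Bigr].
\end{equation}
To see this, condition on $\pi[0..n]$. If $G$ has been visited, both integrands equal $g(X_n)$; otherwise apply~\eqref{eq:early}.

For $h=v$, the right side of~\eqref{eq:step} is at most $\Ex[\T v(X_n)]=\Ex[v(X_n)]$. Since $g\le v$, we get $\Ex[g(X_n)]\le\Ex[v(X_n)]\le v(s,\bc)$, which proves the first claim.

For $D=D^\sigma_\bc$, the right side of~\eqref{eq:step} is $\Ex[\T_\sigma h(X_n)]$, and $\T_\sigma h$ again agrees with $g$ on $G\times\mathbb{R}^k$. Iterating gives $\Ex[g(X_n)]=\T_\sigma^ng(s,\bc)$. Thus $\T_\sigma^ng$ increases to $u$ pointwise, and monotone convergence proves the second claim.
\end{proof}

\section{Optimal Early/Late Schedulers}

\subsection{Early Schedulers}

A \emph{rule} is a map $\rho:L\to Act$ with $\rho(s)\in\En(s)$ for all $s$. It is \emph{greedy at $(n,\bc)$} if
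\[
\T_{\rho(s)}v_n(s,\bc)=\T v_n(s,\bc)\qquad\text{for all }s\in L.
\]
There are finitely many rules, and at each $(n,\bc)$ at least one is greedy. Fix an order on the rules, and define $\sigma(\cdot,\bc)$ to be \emph{the first rule that is greedy at $(n,\bc)$ for infinitely many $n$}. For each $\rho$ and $n$, the set of $\bc$ with $\rho$ greedy at $(n,\bc)$ is Borel, and so is the limit superior of these sets over $n$. Hence $\sigma$ is a selector. Let $u$ be the function associated with it in Lemma~\ref{lem:sched}.

\begin{proposition}\label{prop:opt}
$u=v$.
\end{proposition}
\begin{proof}
We have $0\le u\le v$ by Lemma~\ref{lem:sched}. Fix $\bb\ge\vec0$, and put
\[
\gamma:=\sup\{(v-u)(s,\bc)\mid s\in L,\ \bc\le\bb\}\in[0,1],\qquad q:=1-e^{-K\|\bb\|_\infty}<1 .
\]
Take $\bc\le\bb$ and any $n$ such that $\sigma(\cdot,\bc)$ is greedy at $(n,\bc)$. Let $\mu$ be the maximum of $(v_n-u)(\cdot,\bc)$ over $L$, let $s$ attain it, and let $a:=\sigma(s,\bc)$. At the point $(s,\bc)$ we have $v_n\le v_{n+1}=\beta_n\T_av_n$ and $u=\T_au\ge\beta_n\T_au$. Therefore
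\begin{equation}\label{eq:key}
\mu\le\beta_n\cdot(\T_av_n-\T_au)(s,\bc).
\end{equation}
\begin{itemize}
\item If $s\in G$, the right side of~\eqref{eq:key} is $0$.
\item If $s\notin G$ and $(s,a)$ is free, the right side is $\beta_n$ times an average of $(v_n-u)(\cdot,\bc)$. Thus $\mu\le\beta_n\mu$, and so $\mu\le0$.
\item If $s\notin G$ and $(s,a)$ is costly, then $(v_n-u)(s',\bc-t\,\bw(s,a))$ is at most $\gamma$ for all $s'$ and $t\ge0$. It vanishes for $t>\|\bb\|_\infty/\bw_{\min}$, since the budget then has a negative coordinate. The delay is at most $\|\bb\|_\infty/\bw_{\min}$ with probability at most $q$, so $\mu\le q\gamma$.
\end{itemize}
In every case, $(v_n-u)(\cdot,\bc)\le q\gamma$ on $L$. This holds for infinitely many $n$, so $(v-u)(\cdot,\bc)\le q\gamma$. Taking the supremum over $\bc\le\bb$ gives $\gamma\le q\gamma$, that is, $\gamma=0$. As $\bb$ was arbitrary, $u=v$.
\end{proof}

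\begin{proof}[Proof of Theorem~\ref{thm:main} for early schedulers]
Lemma~\ref{lem:sched} gives $u\le\prob^{\mathrm e}\le v$, so the three functions coincide by Proposition~\ref{prop:opt}. Now (a) is Lemma~\ref{lem:iter}, and (b) holds with $D=D^\sigma_\bc$.
\end{proof}

\begin{remark}
To see what the factors $\beta_n$ do, suppose that $s\notin G$ has two free actions: a self-loop and a move to $s'\in G$. For $\bc\ge\vec0$, both attain the maximum in $\T v(s,\bc)=1$, although looping forever loses. In contrast, $v_n(s,\bc)<v_n(s',\bc)$ for all $n\ge1$, so $\sigma$ moves to $s'$.
\end{remark}

\subsection{Late Schedulers}\label{sec:late}

A late decision is an early decision taken in an additional state of zero cost. For locally-uniform $\M$, let $\widehat\M$ have the states $s$ and $\hat s$ for $s\in L$, one new action $*$, and the same target $G\subseteq L$. Its rates and unit-costs are
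\[
\widehat\bR(s,*,\hat s):=\bE(s),\qquad\widehat\bw(s,*):=\bw(s),\qquad\widehat\bR(\hat s,a,s'):=\bR(s,a,s')
\]
for $s,s'\in L$ and $a\in Act$, and all others are zero. The constants $\bE_{\max}$, $\bw_{\min}$ and $\bw_{\max}$ are unchanged. Let $\widehat\T$, $\hat v$ and $\hat\sigma$ be the early operator, its least fixed-point and the optimal selector of $\widehat\M$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for late schedulers]
Under any scheduler, almost every path of $\widehat\M$ that starts in $L$ is a sequence of blocks $s\xrightarrow{*,t}\hat s\xrightarrow{a,r}s'$ with $a\in\En(s)$. Decisions matter only on the prefixes of such paths. Contracting each block to $s\xrightarrow{a,t}s'$ gives a path of $\M$ with the same visits to $G$ at the same costs.

A late scheduler $D$ of $\M$ yields an early scheduler $\widehat D$ of $\widehat\M$. After blocks that contract to $\xi$, followed by $s\xrightarrow{*,t}\hat s$, it uses $D(\xi,t,\cdot)$. Elsewhere it plays a fixed enabled action of the current state. Under $\widehat D$, the next block has the law
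\[
f_{\bE(s)}(t)\cdot D(\xi,t,a)\cdot f_{\bE(s)}(r)\cdot\bP(s,a,s')\dt\,\mathrm{d}r ,
\]
and integrating out $r$ leaves~\eqref{eq:late}. So the contracted path has the law induced by $D$, and $\prob^D(s,\bc)=\prob^{\widehat D}(s,\bc)\le\hat v(s,\bc)$ for $s\in L$.

Now let $D$ play $\hat\sigma(\hat s,\bc-\bC(\xi)-t\,\bw(s))$ at $(\xi,t)$, where $s=\last$. This scheduler is measurable and deterministic cost-positional. Moreover, $\widehat D$ agrees with $D^{\hat\sigma}_\bc$ on all the prefixes above, so $D$ attains $\hat v(\cdot,\bc)$ on $L$. Thus $\prob^{\mathrm l}$ is the restriction of $\hat v$ to $L\times\mathbb{R}^k$, and we obtain (b) and the Lipschitz bound.

Finally, the equation $h=\widehat\T h$ at $\hat s$ reads $h(\hat s,\bc)=\max_{a\in\En(s)}\bP_ah(s,\bc)$. Substituting this into the equations at the states of $L$ turns them into $h=\T^{\mathrm l}h$. Hence the fixed-points of $\T^{\mathrm l}$ are exactly the restrictions of those of $\widehat\T$, and the restriction of $\hat v$ is the least of them.
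\end{proof}

\section{Numerical Approximation Algorithms}

In this section the rates are rational and the unit-costs are integers. (Rational unit-costs and bounds can be scaled to integers.) Let $|\M|$ be the bit size of $\M$, and put
\[
A:=2\,\bE_{\max}^2\cdot\frac{\bw_{\max}}{\bw_{\min}}+1 .
\]
We work with early schedulers, so that the function to be computed is $v$.

Let $Z$ be the set of costly pairs $(s,a)$ with $s\notin G$, and let $W(\bd)\in[0,1]^Z$ have the coordinates $W_{s,a}(\bd):=\T_av(s,\bd)$. Given $y\in[0,1]^Z$, consider the following constraints on $x\in[0,1]^L$:
\begin{equation}\label{eq:lp}
\begin{aligned}
x_s&=1&&\text{for }s\in G,\\
x_s&\ge y_{s,a}&&\text{for }(s,a)\in Z,\\
x_s&\ge\textstyle\sum_{s'}\bP(s,a,s')\,x_{s'}&&\text{for free }(s,a)\text{ with }s\notin G.
\end{aligned}
\end{equation}
The all-ones vector is a solution, and the coordinatewise infimum $\Phi(y)$ of all solutions is again one. So $\Phi(y)$ is the unique optimum of the linear program that minimizes $\sum_sx_s$ subject to~\eqref{eq:lp}.

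\begin{lemma}\label{lem:lp}
We have $\|\Phi(y)-\Phi(y')\|_\infty\le\|y-y'\|_\infty$, and $v(\cdot,\bd)=\Phi(W(\bd))$ for all $\bd\ge\vec0$.
\end{lemma}
\begin{proof}
The vector with coordinates $\min\{1,\Phi(y)_s+\|y-y'\|_\infty\}$ solves~\eqref{eq:lp} for $y'$. By symmetry, this gives the first claim. Since $v=\T v$, the vector $v(\cdot,\bd)$ solves~\eqref{eq:lp} for $y=W(\bd)$. If $x$ is any solution for this $y$, then $v_n(\cdot,\bd)\le x$ and $v_n\le v$ imply $\T v_n(\cdot,\bd)\le x$. By induction, $v_n(\cdot,\bd)\le x$ for all $n$, and so $v(\cdot,\bd)\le x$.
\end{proof}

\begin{definition}
Let $\bc\in\mathbb{N}_0^k$ and let $N\ge\bE_{\max}$ be an integer. The \emph{approximation scheme} visits the grid points $\bd\in\frac1N\mathbb{N}_0^k$ with $\bd\le\bc$ in lexicographic order. For each $z=(s,a)\in Z$, let $\bd':=\bd-\bw(z)/N$ and $p:=\bE(z)/N\le1$. If $\bd'\not\ge\vec0$, set $y_z(\bd):=0$. Otherwise, let $y_z(\bd)$ be
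\begin{equation}\label{eq:euler}
(1-p)\cdot y_z(\bd')+p\cdot\sum_{s'}\bP(s,a,s')\,x_{s'}(\bd'),
\end{equation}
rounded down to a multiple of $1/N^2$. Then set $x(\bd):=\Phi(y(\bd))$.
\end{definition}

\begin{proposition}\label{prop:error}
At every grid point $\bd$,
\[
\|x(\bd)-v(\cdot,\bd)\|_\infty\le\|y(\bd)-W(\bd)\|_\infty\le\frac{A\,\|\bd\|_1+\bE_{\max}}{N}.
\]
\end{proposition}
\begin{proof}
The first inequality is Lemma~\ref{lem:lp}. We prove the second by induction along the scheme, for each $z=(s,a)\in Z$. If $\bd'\not\ge\vec0$, only delays below $1/N$ contribute to $W_z(\bd)$, so $0\le W_z(\bd)\le\bE_{\max}/N$. Otherwise, splitting the integral at $1/N$ gives
\[
W_z(\bd)=e^{-p}\,W_z(\bd')+\int_0^{1/N}f_{\bE(z)}(t)\cdot\bP_av\bigl(s,\bd-t\,\bw(z)\bigr)\dt .
\]
By the Lipschitz bound, the last integral is within $pK\bw_{\max}/N$ of $(1-e^{-p})\,\bP_av(s,\bd')$. Since $|e^{-p}-(1-p)|\le p^2/2$, and $\bw_{\max}\ge\bw_{\min}$ because $z$ is costly,
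\[
\bigl|W_z(\bd)-(1-p)\,W_z(\bd')-p\,\bP_av(s,\bd')\bigr|\le\frac{pK\bw_{\max}}{N}+\frac{p^2}{2}\le\frac{A-1}{N^2}.
\]
Now \eqref{eq:euler} is a convex combination, and rounding costs at most $1/N^2$. Hence $|y_z(\bd)-W_z(\bd)|$ is at most the bound at $\bd'$ plus $A/N^2$. This suffices, because $\|\bd'\|_1\le\|\bd\|_1-1/N$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $\M$ have rational rates and integer unit-costs, and let $\mathrm o\in\{\mathrm e,\mathrm l\}$, where $\M$ is locally-uniform if $\mathrm o=\mathrm l$. Given $s\in L$, $\bc\in\mathbb{N}_0^k$ and a rational $\epsilon\in(0,1)$, put $M:=A\,\|\bc\|_1+\bE_{\max}+1$. A number in $[0,1]$ within $\epsilon$ of $\prob^{\mathrm o}(s,\bc)$ can be computed in time
\[
\mathcal O\Bigl((M/\epsilon)^k\cdot\prod_{i=1}^k\max\{\bc_i,1\}\cdot\bigl(|\M|+\log(M/\epsilon)\bigr)^8\Bigr).
\]
\end{theorem}

Since $M/\epsilon\ge\bE_{\max}$, this is the bound of~\cite[Corollaries 3 and 4]{Fu}, with zero coordinates of $\bc$ accounted for. As there, the length of the representation of $\epsilon$ is not counted. For $\epsilon\ge1$, any answer in $[0,1]$ is correct.

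\begin{proof}
If $\mathrm o=\mathrm l$, pass to $\widehat\M$, which has size $\mathcal O(|\M|)$ and the same constants. Run the scheme with $N:=\lceil M/\epsilon\rceil$ and return $x_s(\bc)$. By Proposition~\ref{prop:error}, the error is at most $M/N\le\epsilon$.

There are $\prod_i(N\bc_i+1)$ grid points. At most $M$ coordinates $\bc_i$ are non-zero, and each of these satisfies $N\bc_i+1\le(1+2/M)(M/\epsilon)\,\bc_i$. So the number of points is at most $e^2(M/\epsilon)^k\prod_i\max\{\bc_i,1\}$.

Let $B:=|\M|+\log N$. After clearing denominators row by row, each linear program has $\mathcal O(B)$ variables and constraints, and $\mathcal O(B^2)$ bits. Karmarkar's algorithm~\cite{Ka} solves a program with $n$ variables (slack variables included) and $\ell$ bits in time $\mathcal O(n^{3.5}\ell^2\log\ell\log\log\ell)$, which here is $\mathcal O(B^8)$. The optimum is a vertex, so its coordinates have a common denominator of $\mathcal O(B^2)$ bits. The updates~\eqref{eq:euler} therefore fit within the same bound.
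\end{proof}

\section{Conclusion}

For finite CTMDPs with non-negative unit-costs, one discounted iteration yields both the fixed-point characterization and an optimal deterministic cost-positional early scheduler. Optimality rests on two strict inequalities: $\beta_n<1$ disposes of the free actions, and $q<1$ disposes of the costly ones. The error bound of the approximation scheme then comes directly from the integral equation. On locally-uniform models, splitting each state in two carries all three results over to late schedulers.

\end{document}
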